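# Learning Auctions with Exact Incentive Guarantees: Polynomial Sample Complexity and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply PAC-Bayesian tools to the design of auctions from samples. For $n$ bidders with independent values for $m$ items, Gonczarowski and Weinberg showed that polynomially many samples suffice for nearly optimal revenue, provided that truthful bidding need only be approximately optimal. They asked whether exact Bayesian incentive compatibility is also possible with polynomially many samples, since the known reductions need a number exponential in $m$. We show that it is. Our mechanism uses $\mathrm{poly}(n,m,1/\varepsilon)$ samples, is exactly Bayesian incentive compatible and ex-post individually rational for every product distribution, and loses at most $\varepsilon$ of the optimal expected revenue. The proof rests on a data-dependent exponential family whose leave-one-out average is dominated by the prior on every data set. As in the earlier reductions, the samples are private randomness of the seller. We prove that this cannot be avoided: if incentive compatibility must hold after the samples are fixed, then no finite number of samples suffices, already for two additive bidders and two items.

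## 1 Introduction

An optimal auction is tailored to the distribution of the bidders' values, which a seller usually knows only through past data. For a single item, a nearly optimal truthful auction can be learned from such data. For several items and several bidders there is an additional difficulty. The optimal auction is in general only *Bayesian incentive compatible* (BIC), that is, telling the truth is optimal on average over the values of the other bidders. Hence the unknown distribution enters the constraints as well as the objective. When the values are continuous, these constraints contain equalities, which an arbitrarily small estimation error can destroy.

Gonczarowski and Weinberg (2021) proved that polynomially many samples suffice if a bidder may gain a small amount by lying. There are reductions that remove this slack, but they draw a number of samples that is exponential in the number $m$ of items. This led Gonczarowski and Weinberg to pose the following open problem, already for additive bidders:

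> *Can an approximately BIC auction for a product distribution be made exactly BIC, at a negligible loss of revenue, with polynomially many samples?*

We answer this question affirmatively. The approximately BIC auction does not even have to be supplied (compare Theorem 15).

**Theorem 1 (Informal).** *For $n$ bidders with $m$ independent value parameters each, there is a mechanism that draws $\mathrm{poly}(n,m,1/\varepsilon)$ samples, is exactly BIC and ex-post individually rational for every such distribution $D$, and has expected revenue at least*
$$\mathrm{OPT}_\zeta(D)-2n\sqrt{m\zeta}-\varepsilon\qquad\text{for all }\zeta\ge0 .$$
*Here $\mathrm{OPT}_\zeta(D)$ is the best revenue of an auction in which lying gains at most $\zeta$.*

Our approach resembles that of Sucker, Fadili and Ochs (2024), who learn optimization algorithms under a constraint that likewise depends on an unknown distribution. They fit a prior on one part of the data and tilt it by a data-dependent exponential family on another part. They tolerate failure on an event of small, prescribed probability. Finally, they let hard constraints pass from the prior to the posterior through domination.

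We prove a quantitative analogue of the last step. Our prior is an estimate of a bidder's distribution, and our posterior translates her bid into a draw from this estimate. We let the translation fail with a small probability, and we show that the averaged posterior is then bounded by the prior *on every data set*. The failure event can therefore be used to fill in the missing mass, so that the other bidders face exactly the estimated distribution.

In Theorem 1, as in the earlier reductions, a bidder's expectation includes the seller's samples. The open problem also admits a stricter reading, which gives a second question:

> *Can one learn a fixed, nearly optimal auction that is exactly BIC with high probability over the samples?*

Here the answer is negative for every finite sample size (Theorem 16). Thus, both readings are settled.

### 1.1 Related Work

#### 1.1.1 Auctions from Samples

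Cole and Roughgarden (2014) study the single-item case. For several items, Morgenstern and Roughgarden (2016) and Cai and Daskalakis (2017) learn simple truthful auctions, which guarantee a constant fraction of the optimum. Gonczarowski and Weinberg (2021) reach the optimum up to $\varepsilon$. Their incentive guarantee is exact for one bidder or one parameter, and approximate otherwise. Brustle, Cai and Daskalakis (2020) extend approximate guarantees to structured dependence. Under arbitrary dependence, exponentially many samples are necessary (Dughmi, Han and Nisan, 2014). *To the best of our knowledge, we give the first polynomial bound that combines nearly optimal revenue with exact incentives for several bidders and several items.*

#### 1.1.2 From Approximate to Exact Incentives

Replacing each bid by a *surrogate* with a prescribed distribution goes back to Hartline and Lucier (2010), Hartline, Kleinberg and Malekian (2011), and Bei and Huang (2011). Daskalakis and Weinberg (2012) and Rubinstein and Weinberg (2015) adapt this to revenue. From them we also take the discounted payments, the exclusion of unmatched bidders, and payments proportional to the realized value. Dughmi, Hartline, Kleinberg and Niazadeh (2021) and Cai, Oikonomou, Velegkas and Zhao (2021) use entropy-regularized matchings and Bernoulli factories. The sample-based versions of these reductions match the bidder within a market of sampled types, which has to be large enough to cover the type space. Gergatsouli, Lucier and Tzamos (2019) prove an exponential lower bound for black-box welfare reductions, but it concerns queries to an algorithm. *We keep the surrogates and replace the matching by stable prices and a leave-one-out correction.*

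#### 1.1.3 Gibbs Distributions and Stability

Huang and Kannan (2012) observed that a Gibbs distribution can be implemented truthfully. Our prices solve a damped Sinkhorn equation, as in unbalanced optimal transport (Chizat et al., 2018), and our revenue estimate is an oracle inequality in the manner of Catoni (2007). Leave-one-out stability is a classical tool for generalization (Bousquet and Elisseeff, 2002), and averaging over subsamples is used for exact simulation by Nacu and Peres (2005). *We leave out one entry in each coordinate separately, and use stability to obtain an exact identity between distributions.*

Section 2 fixes the setting, and Section 3 proves the general domination theorem. Sections 4 and 5 derive the incentive and revenue guarantees, which Section 6 combines into the learning procedure. Section 7 contains the impossibility result.

## 2 Problem Setup & Assumptions

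### 2.1 Notation

We write $\mu[f]$ for the integral of $f$ with respect to $\mu$, and $f\cdot\mu$ for the measure with density $f$. Further, $[K]=\{1,\dots,K\}$, $\|\cdot\|$ is the $\ell_1$-norm, $W$ is the corresponding 1-Wasserstein distance on $[0,1]^m$, and $\mathrm{Leb}$ is the uniform distribution on $[0,1]$. All maps are measurable.

We use the variational formula of Donsker and Varadhan (1975). For a probability measure $\mu$ and a bounded function $f$,
$$\log\mu[e^f]=\max_{Q}\ \big\{Q[f]-D_{\rm KL}(Q\,\|\,\mu)\big\},\tag{1}$$
where $Q$ ranges over probability measures and the maximum is attained at $Q\propto e^f\cdot\mu$.

### 2.2 Main Assumptions and Definitions

Bidder $i\in[n]$ has a private *type* $t_i\in[0,1]^m$ with distribution $D_i$.

**Assumption 2.** The $nm$ coordinates of the type profile are independent. Their joint distribution $D=\bigotimes_iD_i$ is otherwise arbitrary and unknown.

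**Assumption 3.** Bidder $i$ has a finite set $X_i$ of outcomes, which contains an empty outcome $\emptyset$. The set of feasible allocations is a non-empty subset of $\prod_iX_i$, and it is closed under replacing any component by $\emptyset$. The known valuation $v_i:[0,1]^m\times X_i\to[0,m]$ satisfies $v_i(t,\emptyset)=0$ and $|v_i(t,x)-v_i(t',x)|\le\|t-t'\|$.

This covers additive bidders, for whom $x\subset[m]$ and $v_i(t,x)=\sum_{j\in x}t_j$. After rescaling, it covers all bounded non-negative valuations over bundles that are Lipschitz in the type.

**Definition 4.** A *mechanism* maps bid profiles to a random feasible allocation and non-negative payments. Let $P=\bigotimes_iP_i$ be a distribution of type profiles. Suppose that bidder $i$ bids $b$ and the other bids are drawn from $P$. We denote her expected payment by $p_i(b)$, and her expected value, if her type is $t$, by $V_i(t,b)$. The mechanism is *$\zeta$-BIC* and *individually rational* (IR) for $P$ if, respectively,
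$$V_i(t,t)-p_i(t)\ge V_i(t,b)-p_i(b)-\zeta\qquad\text{and}\qquad V_i(t,t)-p_i(t)\ge0$$
for all $i$ and all $t,b$ in the support of $P_i$. BIC means $0$-BIC. The mechanism is *ex-post IR* if a truthful bidder never pays more than her value for the realized outcome.

The revenue is $\mathrm{Rev}(M,P)=\sum_iP_i[p_i]$. Its supremum over all $\zeta$-BIC and IR mechanisms is $\mathrm{OPT}_\zeta(P)$, and $\mathrm{OPT}=\mathrm{OPT}_0$.

**Definition 5.** A *mechanism with $K$ samples* additionally receives $K$ type profiles, drawn from $D$ independently of each other and of the bidders' types. They count as part of its internal randomness.

Throughout, we fix an accuracy $0<\delta\le1/(2m)$. Let $\lambda\ge3$ be the smallest integer with $(\log\lambda)/\lambda\le\delta^2$, and put
$$\beta=\frac{\delta}{m},\qquad B=\frac{8m^2\lambda^2}{\delta^2},\qquad N=\Big\lceil\frac{B}{\delta^2}\Big\rceil=O\big(m^2\delta^{-8}\log^2(1/\delta)\big).\tag{2}$$

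A *data set* for one bidder is an array $Y\in[0,1]^{K\times m}$. Let $e_{Y,j}$ be the empirical distribution of its $j$-th column. We define the product empirical distribution and its smoothed version by
$$e_Y=\bigotimes_{j=1}^m e_{Y,j},\qquad\nu_Y=\bigotimes_{j=1}^m\frac{K\,e_{Y,j}+B\,\mathrm{Leb}}{K+B}.$$
For $K\ge N$ we have $B/K\le\delta^2$. Comparing the factors one by one and using $m\delta^2\le\delta/2$ gives
$$e_Y\le e^{\delta/2}\,\nu_Y,\qquad |e_Y[f]-\nu_Y[f]|\le\frac\delta2\ \ \text{for }0\le f\le1,\qquad W(e_Y,\nu_Y)\le m\delta^2.\tag{3}$$
If, in addition, the rows of $Y$ are i.i.d. from $D_i$, then
$$\mathbb E\,W(e_Y,D_i)\le\frac{m}{2\sqrt K}\le\frac{m\delta^2}{2}.\tag{4}$$
Indeed, both measures are products, so they can be coupled coordinate by coordinate. In one dimension, $W$ is the $L_1$-distance of the distribution functions, and an empirical distribution function has variance at most $1/(4K)$ at each point.

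## 3 General Domination Theorem

This section does not involve auctions. We fix a probability space $(H,P)$, called the *prior*, and a *score* $U:[0,1]^m\times H\to[-m,m]$ that is $1$-Lipschitz in its first argument. For a *price* function $\alpha:H\to[0,m]$, define
$$c_\alpha(t)=\lambda+P\big[e^{\lambda(U(t,\cdot)-\alpha)}\big],\qquad q_\alpha(t,h)=\frac{e^{\lambda(U(t,h)-\alpha(h))}}{c_\alpha(t)}.$$
The measure $q_\alpha(t,\cdot)\cdot P$ has mass less than one. The remaining mass $\lambda/c_\alpha(t)$ will stand for receiving nothing.

The data enter through the prices. The first of the following two lemmas provides prices under which demand hardly exceeds the prior, and the second shows that these prices are stable. They are proved in Appendices A and B.

**Lemma 6.** *For every data set $Y$ there is a unique $\alpha_Y:H\to[0,m]$ with*
$$\alpha_Y(h)=\frac1{\lambda+\beta}\max\Big\{0,\ \log\int\frac{e^{\lambda U(t,h)}}{c_{\alpha_Y}(t)}\,\nu_Y(dt)\Big\}.\tag{5}$$
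*Write $c_Y$ and $q_Y$ for $c_{\alpha_Y}$ and $q_{\alpha_Y}$. The demand $r_Y(h)=\nu_Y[q_Y(\cdot,h)]$ satisfies $r_Y\le e^\delta$ and $r_Y\alpha_Y\ge\alpha_Y$ everywhere on $H$.*

Now let $A$ be an array with $N+1$ rows, and let $k\in[N+1]^m$. We denote by $A_k\in[0,1]^m$ the point that takes entry $k_j$ from column $j$, for each $j$. We denote by $A^{-k}$ the array with $N$ rows that remains when these $m$ entries are deleted. For uniformly random $k$, the point $A_k$ has distribution $e_A$.

**Lemma 7.** *For all $A$ and $k$, we have $e^{-\delta}q_A\le q_{A^{-k}}\le e^{\delta}q_A$ everywhere.*

**Theorem 8.** *For an arbitrary array $A\in[0,1]^{(N+1)\times m}$, define the leave-one-out demand*
$$\bar r_A(h)=\frac1{(N+1)^m}\sum_{k}q_{A^{-k}}(A_k,h).$$
*Then $\bar r_A\le e^{3\delta}$ everywhere on $H$. Moreover, $P[\bar r_Af]\ge P[r_Af]-\frac32m\delta$ for every $f:H\to[0,m]$.*

*Proof.* By Lemma 7, (3) and Lemma 6,
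$$\bar r_A(h)\le e^\delta\,e_A[q_A(\cdot,h)]\le e^{3\delta/2}\,r_A(h)\le e^{3\delta}.$$
For the second claim, the function $F(t)=P[q_A(t,\cdot)f]$ takes values in $[0,m]$. Hence Lemma 7 and (3) give
$$P[\bar r_Af]\ge e^{-\delta}e_A[F]\ge e_A[F]-m\delta\ge\nu_A[F]-\tfrac32m\delta,$$
and $\nu_A[F]=P[r_Af]$. ∎

The bound has no exceptional set of data, and this is what permits exact sampling. Given a data set $T$ with $N$ rows and a point $t$, put
$$\kappa_T(t)=\log\frac{c_T(t)}{\lambda+1},\qquad\tilde q_T(t,h)=e^{-3\delta}\,\mathbb 1\{\kappa_T(t)\ge0\}\,q_T(t,h).$$
The indicator will be needed for individual rationality. Let $\tilde r_A$ be defined like $\bar r_A$, with $\tilde q$ in place of $q$. Then $0\le\tilde r_A\le1$ by Theorem 8, and $P[\tilde r_A]\le e^{-3\delta}<1$. Therefore the following procedure is well defined.

**Algorithm 1 (Selection of a surrogate).** The input is $T\in[0,1]^{N\times m}$ and $t\in[0,1]^m$.

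1. With probability $P[\tilde q_T(t,\cdot)]$, declare *success* and draw $h$ from the normalization of $\tilde q_T(t,\cdot)\cdot P$.
2. Otherwise declare *failure*. Append $t$ to $T$ as a last row to obtain $A$, and draw $h$ from the normalization of $(1-\tilde r_A)\cdot P$.

**Corollary 9.** *Suppose that $t$ and the rows of $T$ are i.i.d. from any product distribution on $[0,1]^m$. Then the output $h$ has distribution exactly $P$. Furthermore, $\mathbb E\,q_T(t,\cdot)=\mathbb E\,\bar r_A$.*

*Proof.* The density of the output with respect to $P$ is
$$\mathbb E\Big[\tilde q_T(t,h)+\big(1-P[\tilde q_T(t,\cdot)]\big)\,\frac{1-\tilde r_A(h)}{1-P[\tilde r_A]}\Big].\tag{6}$$
Fix $k$, and swap the entries $k_j$ and $N+1$ in each column $j$ of $A$. The columns are independent and have i.i.d. entries, so this preserves the distribution of $A$. It leaves $\tilde r_A$ unchanged. It turns $(T,t)$ into $(A^{-k},A_k)$, up to the order within the columns, on which $\nu_T$ does not depend.

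Hence, in (6) we may replace $\tilde q_T(t,\cdot)$ by $\tilde q_{A^{-k}}(A_k,\cdot)$. The expression is affine in this function, so we may also replace it by its average $\tilde r_A$ over $k$. The result is $\mathbb E[\tilde r_A(h)+1-\tilde r_A(h)]=1$. The same swaps prove the second claim. ∎

**Remark 10.** Suppose that one uses only the exchangeability of whole rows, and requires the output to have distribution $P$ given the unordered rows. Then its density given $(T,t)$ is at most $N+1$. Such an output carries at most $\log(N+1)$ nats about a type with $m$ independent coordinates. Permuting each column separately raises this limit to $m\log(N+1)$.

## 4 Auctions with Exact Guarantees

Let $P=\bigotimes_iP_i$ be a *known* distribution of type profiles. Let $M$ be $\zeta$-BIC and IR for $P$, with $V_i$ and $p_i$ as in Definition 4. We now convert $M$ into a mechanism for the unknown $D$.

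Fix a discount $\eta\in[\delta,1]$. For bidder $i$ we apply Section 3 with the prior $P_i$ on $H=\operatorname{supp}P_i$ and the score
$$U(t,h)=V_i(t,h)-(1-\eta)\,p_i(h).$$
It is $1$-Lipschitz in $t$ by Assumption 3. It takes values in $[-m,m]$, because IR gives $0\le p_i\le m$ on $H$. Given her data set $T$, the price of a bid $b$ is
$$\psi_T(b)=P_i[q_T(b,\cdot)V_i(b,\cdot)]-\frac{\kappa_T(b)}\lambda.\tag{7}$$

To interpret this price, add a point $\bot$ to $H$, at which $U$, $V_i$, $p_i$ and $\alpha_T$ vanish. Let $\bar P_i$ put mass $\lambda/(\lambda+1)$ on $\bot$ and equal $P_i/(\lambda+1)$ on $H$. Let $Q_b$ equal $q_T(b,\cdot)\cdot P_i$ on $H$ and put its remaining mass on $\bot$. Then $Q_b\propto e^{\lambda(U(b,\cdot)-\alpha_T)}\cdot\bar P_i$, with log-partition function $\kappa_T(b)$. By the equality case of (1),
$$\psi_T(b)=Q_b\big[(1-\eta)p_i+\alpha_T\big]+\frac1\lambda D_{\rm KL}(Q_b\,\|\,\bar P_i)\ \ge\ (1-\eta)\,P_i[q_T(b,\cdot)p_i]\ \ge\ 0.\tag{8}$$

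**Algorithm 2 (The mechanism $M'$).** The input consists of bids $b_1,\dots,b_n\in[0,1]^m$ and $N$ samples, which provide a data set $T_i$ for each bidder.

1. Independently for each $i$, run Algorithm 1 on $(T_i,b_i)$ to obtain $h_i$.
2. Run $M$ on $(h_1,\dots,h_n)$ to obtain an allocation $(x_1,\dots,x_n)$, and ignore its payments.
3. A bidder whose selection failed receives $\emptyset$ and pays nothing.
4. Every other bidder $i$ receives $x_i$ and pays the following amount, where $0/0=0$:
$$\frac{\psi_{T_i}(b_i)}{P_i[q_{T_i}(b_i,\cdot)V_i(b_i,\cdot)]}\ v_i(b_i,x_i).$$

**Theorem 11.** *Under Assumptions 2 and 3, $M'$ is feasible, ex-post IR and BIC for $D$. The incentive constraints hold for all types and bids in $[0,1]^m$, however far $D$ is from $P$.*

*Proof.* Feasibility follows from Assumption 3. A selection can succeed only if $\kappa_{T_i}(b_i)\ge0$. In that case the fraction in Step 4 lies in $[0,1]$ by (7) and (8). Thus the payments are non-negative and $M'$ is ex-post IR.

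Fix $i$, condition on $T_i=T$, and let the other bidders be truthful. By Corollary 9, their surrogates have distribution $\bigotimes_{l\ne i}P_l$, independently of the selection of bidder $i$. So if she has type $t$ and her selection succeeds with surrogate $h$, her expected value is exactly $V_i(t,h)$. On failure her utility is zero, whichever surrogate is drawn.

Consequently, a bid $b$ gives her the expected utility
$$e^{-3\delta}\,\mathbb 1\{\kappa_T(b)\ge0\}\,\big(Q_b[V_i(t,\cdot)]-\psi_T(b)\big).$$
By (8) and (1),
$$Q_b[V_i(t,\cdot)]-\psi_T(b)=Q_b[U(t,\cdot)-\alpha_T]-\frac1\lambda D_{\rm KL}(Q_b\,\|\,\bar P_i)\le\frac{\kappa_T(t)}\lambda,$$
with equality for $b=t$. Her utility is therefore at most $e^{-3\delta}\max\{0,\kappa_T(t)\}/\lambda$, and the truthful bid attains this value. ∎

**Remark 12.** A bid does not influence the prices $\alpha_T$. It does influence the correction in Step 2 of Algorithm 1, but only when the bidder receives nothing. The proof also shows that a bidder may see her own data set. Only the data sets of the others have to be hidden from her.

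## 5 The Exactness–Revenue Trade-Off

A poor prior cannot harm the incentives, but it costs revenue. To quantify this, we estimate the log-partition function from both sides.

**Lemma 13.** *For every bidder $i$ and every data set $Y$,*
$$P_i[r_Yp_i]\ \ge\ P_i[p_i]-\frac{\zeta+2W(\nu_Y,P_i)+4m\delta^2}{\eta}.$$

*Proof.* We drop the indices $i$ and $Y$. Let $u(h)=V(h,h)-p(h)\ge0$ and $w=W(\nu,P)$. Choose a coupling of $t\sim\nu$ and $h'\sim P$ with $\mathbb E\|t-h'\|=w$.

*Lower bound.* Partition $[0,1]^m$ into $\lambda^m$ cubes of side $1/\lambda$. Let $R$ be $P$ conditioned on the cube that contains $h'$, and draw $h\sim R$. Then $h$ has distribution $P$, and $\mathbb E\|t-h\|\le w+m/\lambda$. Moreover, $\mathbb E\,D_{\rm KL}(R\,\|\,P)$ is the entropy of the partition, which is at most $m\log\lambda$. By (1),
$$\frac1\lambda\log c(t)\ge R[U(t,\cdot)-\alpha]-\frac1\lambda D_{\rm KL}(R\,\|\,P).$$
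Since $U(t,h)\ge u(h)+\eta p(h)-\|t-h\|$, taking expectations gives
$$\frac1\lambda\,\nu[\log c]\ \ge\ P[u]+\eta P[p]-P[\alpha]-w-\frac{m+m\log\lambda}\lambda.\tag{9}$$

*Upper bound.* The equality case of (1) and $D_{\rm KL}\ge0$ give
$$\frac1\lambda\log c(t)\le\frac{\log(\lambda+1)}\lambda+P\big[q(t,\cdot)(U(t,\cdot)-\alpha)\big].$$
Because $M$ is $\zeta$-BIC, every $h\in H$ satisfies
$$U(t,h)\le V(h',h)-p(h)+\eta p(h)+\|t-h'\|\le\big(u(h')+\zeta+\|t-h'\|\big)+\eta p(h).$$
The term in parentheses is non-negative, and $P[q(t,\cdot)]\le1$. Taking expectations therefore yields
$$\frac1\lambda\,\nu[\log c]\ \le\ \frac{\log(\lambda+1)}\lambda+P[u]+\zeta+w+\eta P[rp]-P[r\alpha].\tag{10}$$

Finally, $P[r\alpha]\ge P[\alpha]$ by Lemma 6. Comparing (9) and (10), we obtain
$$\eta\,\big(P[p]-P[rp]\big)\le\zeta+2w+\frac{m+m\log\lambda+\log(\lambda+1)}\lambda.$$
As $\lambda\ge3$, the last term is at most $4m(\log\lambda)/\lambda\le4m\delta^2$. ∎

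**Theorem 14.** *Under Assumptions 2 and 3,*
$$\mathrm{Rev}(M',D)\ \ge\ \mathrm{Rev}(M,P)-nm(\eta+12\delta)-\frac{n\zeta+2\sum_iW(D_i,P_i)}\eta.$$

*Proof.* Fix a truthful bidder $i$ with type $t$ and data set $T$, and let $A$ be $T$ with $t$ appended. By (8), her expected payment is at least
$$e^{-3\delta}(1-\eta)\ \mathbb E\big[\mathbb 1\{\kappa_T(t)\ge0\}\,P_i[q_T(t,\cdot)p_i]\big].$$
The expectation lies in $[0,m]$, so dropping the prefactor costs at most $m(3\delta+\eta)$. If $\kappa_T(t)<0$, then $P_i[q_T(t,\cdot)]=1-\lambda/c_T(t)<1/\lambda\le\delta/2$. Hence dropping the indicator costs at most $m\delta/2$. By Corollary 9 and Theorem 8,
$$\mathbb E\,P_i[q_T(t,\cdot)p_i]=\mathbb E\,P_i[\bar r_Ap_i]\ge\mathbb E\,P_i[r_Ap_i]-\tfrac32m\delta.$$
Thus her expected payment is at least $\mathbb E\,P_i[r_Ap_i]-m(\eta+5\delta)$.

By (3) and (4), $\mathbb E\,W(\nu_A,P_i)\le W(D_i,P_i)+\frac32m\delta^2$. Lemma 13 now gives
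$$\mathbb E\,P_i[r_Ap_i]\ge P_i[p_i]-\frac{\zeta+2W(D_i,P_i)+7m\delta^2}\eta.$$
Since $\eta\ge\delta$, we have $7m\delta^2/\eta\le7m\delta$. Summing over $i$ proves the claim. ∎

## 6 Learning Procedure

It remains to construct the prior and the mechanism $M$. Given $\varepsilon\in(0,1]$, set $\delta=\varepsilon/(28nm)$ and take $N$ from (2). The procedure has four steps:

1. Split $2N$ samples into two halves.
2. Let $P_i$ be the product empirical distribution of bidder $i$ in the first half, and put $P=\bigotimes_iP_i$.
3. Compute a BIC and IR mechanism $M$ for $P$ with revenue $\mathrm{OPT}(P)$. Since $P$ has finite support, this is a finite linear program with a non-empty compact feasible set. Ties are broken lexicographically.
4. Run Algorithm 2 with $\eta=\delta$, using the second half as its samples.

**Theorem 15.** *Suppose that Assumption 3 holds. The procedure above is a mechanism with*
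$$2N=O\Big(\frac{n^8m^{10}}{\varepsilon^8}\log^2\frac{2nm}\varepsilon\Big)$$
*samples. For every $D$ that satisfies Assumption 2, it is BIC and ex-post IR, and its expected revenue is at least*
$$\mathrm{OPT}_\zeta(D)-2n\sqrt{m\zeta}-\varepsilon\qquad\text{for every }\zeta\ge0.$$
*In particular, its expected revenue is at least $\mathrm{OPT}(D)-\varepsilon$.*

*Proof.* The sample size follows from (2). Theorem 11 applies conditionally on every realization of the first half, so the mechanism is BIC and ex-post IR.

Let $w=\sum_iW(D_i,P_i)$. By (4), $\mathbb E[2w/\delta]\le nm\delta$. By Theorem 14, the revenue conditional on the first half is at least
$$\mathrm{OPT}(P)-13nm\delta-2w/\delta.\tag{11}$$

To bound $\mathrm{OPT}(P)$, we exchange the roles of the two distributions. We may assume $\zeta\le m$, since otherwise the claim follows from $\mathrm{OPT}_\zeta(D)\le nm$. Let $M^*$ be any mechanism that is $\zeta$-BIC and IR for $D$. Apply Algorithm 2 to $M^*$ with the prior $D$, the true distribution $P$, and $\eta=\max\{\delta,\sqrt{\zeta/m}\}$. This is allowed because $P$ satisfies Assumption 2, and it is used only in the analysis.

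By Theorem 11, the result is a randomized mechanism that is BIC and IR for $P$. Hence Theorem 14 gives
$$\mathrm{OPT}(P)\ge\mathrm{Rev}(M^*,D)-2n\sqrt{m\zeta}-13nm\delta-2w/\delta.\tag{12}$$
Combine (11) and (12), take the supremum over $M^*$, and take expectations. Apart from $2n\sqrt{m\zeta}$, the loss is at most $28nm\delta=\varepsilon$. ∎

## 7 Necessity of Private Samples

We turn to the second question. A *learner* maps a finite number of samples, and possibly random coins, to a mechanism that has no further access to $D$.

Consider two additive bidders and two items. For $\rho\in I=[0.01,\,0.0102]^2$, define $D^\rho$ as follows. The type $y$ of bidder 1 is uniform on $[0,1]^2$. Independently for each item $j$, bidder 2 has value $0$ with probability $\rho_j$ and value $1$ otherwise.

**Theorem 16.** *Fix any learner and any finite sample size. For Lebesgue-almost every $\rho\in I$, the probability is zero that the learner outputs a mechanism that is BIC and IR for $D^\rho$ and has revenue at least $\mathrm{OPT}(D^\rho)-2\cdot10^{-4}$.*

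The proof combines two known phenomena. Incentive compatibility for many nearby beliefs forces conditions that hold ex post (compare Jehiel, Meyer-ter-Vehn and Moldovanu, 2012). Also, with several items, ex-post incentive constraints can cost revenue (compare Yao, 2017).

*Proof.* *A good mechanism for known $\rho$.* Sell each item to bidder 2 at price $1$. If $y_1+y_2\ge0.8$, charge bidder 1 the amount $0.008$ and give her each unsold item $j$ with probability $0.01/\rho_j$. Otherwise she receives and pays nothing. In effect she is offered a lottery of value $0.01(y_1+y_2)$ at a fixed price, so the mechanism is BIC and IR. She buys with probability $0.68$, and hence
$$\mathrm{OPT}(D^\rho)\ge2-\rho_1-\rho_2+0.00544.\tag{13}$$

*An equality implied by BIC.* Fix an arbitrary mechanism. Let $s\subset\{1,2\}$ be the set of items that bidder 2 values at $0$. It has probability $w_s(\rho)=\prod_{j\in s}\rho_j\prod_{j\notin s}(1-\rho_j)$. Let $x^s(y)\in[0,1]^2$ be the allocation probabilities of bidder 1 for the bids $y$ and $s$. For $x:[0,1]^2\to[0,1]^2$, define the linear functionals
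$$J_1(x)=\int_0^1(1-z)\,x_2(0,z)\,dz+\mathbb E[(1-y_1)x_1(y)],$$
$$J_2(x)=\int_0^1(1-z)\,x_1(z,0)\,dz+\mathbb E[(1-y_2)x_2(y)].$$

Suppose that the mechanism is BIC for $D^\rho$. Let $x=\sum_sw_s(\rho)x^s$, and let $u(y)$ be the expected utility of a truthful bidder 1. Then $u(y')\ge u(y)+\langle x(y),y'-y\rangle$ for all $y,y'$. So $u$ is convex and Lipschitz, and its increment along any segment is the line integral of $x$. Integrating from $0$ to $y$ through $(0,y_2)$, or through $(y_1,0)$, and averaging over $y$ gives
$$\mathbb E\,u(y)-u(0)=J_1(x)=J_2(x).\tag{14}$$
Put $d_s=J_1(x^s)-J_2(x^s)$. The vector $d$ depends only on the mechanism, and (14) says that $\sum_sw_s(\rho)d_s=0$.

*If $d=0$, the revenue is too small.* Suppose that the mechanism is BIC and IR for $D^\rho$, and write $J(x^s)$ for the common value of $J_1(x^s)$ and $J_2(x^s)$. By (14) and $u(0)\ge0$, bidder 1 pays at most
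$$\sum_sw_s(\rho)\big(\mathbb E\langle y,x^s(y)\rangle-J(x^s)\big)$$
in expectation. By IR and feasibility, bidder 2 pays at most $\sum_sw_s(\rho)\sum_{j\notin s}(1-\mathbb E\,x^s_j(y))$. Since $y_j\le1$, the revenue is at most
$$2-\rho_1-\rho_2+\sum_sw_s(\rho)\Big(\sum_{j\in s}\mathbb E[y_jx_j^s(y)]-J(x^s)\Big).$$
As $J\ge0$, the term in parentheses is at most $0$ for $s=\emptyset$ and at most $1$ for $s=\{1,2\}$. For $s=\{j\}$ we use $J=J_j$, which bounds it by $\mathbb E[(2y_j-1)x_j^s(y)]\le1/4$. Thus the revenue is at most
$$2-\rho_1-\rho_2+\frac{\rho_1+\rho_2}4+\rho_1\rho_2<2-\rho_1-\rho_2+0.00521.$$
By (13), this is less than $\mathrm{OPT}(D^\rho)-2\cdot10^{-4}$.

*If $d\ne0$, the mechanism is almost never BIC.* The four polynomials $w_s$ are linearly independent. Hence, for $d\neq0$, the equation $\sum_sw_s(\rho)d_s=0$ holds only on a null set of parameters $\rho$.

Let $\omega$ collect the samples and coins of the learner, and let $\mathbb P_\rho$ be its distribution under $D^\rho$. We have shown that the learner can succeed only on the event
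$$E_\rho=\Big\{\omega:\ d(\omega)\ne0,\ \sum_sw_s(\rho)\,d_s(\omega)=0\Big\}.$$
Fix $\rho^0\in I$. By Fubini's theorem, $\mathbb P_{\rho^0}(E_\rho)=0$ for almost every $\rho$. The sample size is finite, so $\mathbb P_\rho\ll\mathbb P_{\rho^0}$. Therefore $\mathbb P_\rho(E_\rho)=0$ for almost every $\rho$. ∎

## 8 Discussion and Limitations

Polynomially many samples suffice for exact Bayesian incentive compatibility with nearly optimal revenue, and some of them have to remain private. The main step was to replace a bound that holds with high probability by a leave-one-out bound that holds on every data set. A small failure probability then leaves enough room to make the distribution of the surrogates exact.

We see four limitations. First, the result concerns samples and not running time: the linear program and the average in Algorithm 1 have exponential size. Second, we have not optimized the exponents in Theorem 15. Third, exactness relies on the independence of the coordinates and on the possibility of excluding a bidder. Fourth, we do not treat the analogous question for the optimal dominant-strategy auction.

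## Appendix A. Proof of Lemma 6

For $\alpha:H\to[0,m]$, define
$$G_Y(\alpha)(h)=\int\frac{e^{\lambda U(t,h)}}{c_\alpha(t)}\,\nu_Y(dt),\qquad\Phi_Y(\alpha)=\frac{\max\{0,\log G_Y(\alpha)\}}{\lambda+\beta}.$$
Since $c_\alpha\ge1$ and $U\le m$, the function $\Phi_Y(\alpha)$ again takes values in $[0,m]$. The definition of $c_\alpha$ gives
$$|\log c_\alpha(t)-\log c_{\alpha'}(t)|\le\lambda\|\alpha-\alpha'\|_\infty,\tag{15}$$
and the same bound follows for $\log G_Y$. Thus $\Phi_Y$ is a contraction in the supremum norm, with factor $\lambda/(\lambda+\beta)$. By Banach's theorem it has a unique fixed point $\alpha_Y$. As the limit of the iterates started at $0$, the function $\alpha_Y(h)$ is jointly measurable in $(Y,h)$.

We have $r_Y=e^{-\lambda\alpha_Y}G_Y(\alpha_Y)$. Where $\alpha_Y=0$, equation (5) gives $r_Y\le1$. Where $\alpha_Y>0$, it gives $r_Y=e^{\beta\alpha_Y}\in(1,e^{\beta m}]$. Since $\beta m=\delta$, both claims follow. ∎

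## Appendix B. Proof of Lemma 7

First, let $g>0$ be a function on $[0,1]$ whose logarithm is $2\lambda$-Lipschitz. Every $z\in[0,1]$ is an endpoint of a subinterval of length $1/2$, so
$$\mathrm{Leb}[g]\ge g(z)\int_0^{1/2}e^{-2\lambda\tau}\,d\tau\ge\frac{g(z)}{4\lambda}.$$
Let $z_1,\dots,z_N$ be a column of $A^{-k}$, and let $z$ be the entry that was deleted from it. Put $S=\sum_lg(z_l)+B\,\mathrm{Leb}[g]$, so that $g(z)\le4\lambda S/B$. The integrals of $g$ with respect to the corresponding factors of $\nu_A$ and $\nu_{A^{-k}}$ are
$$\frac{S+g(z)}{N+1+B}\qquad\text{and}\qquad\frac S{N+B}.$$
Their ratio lies between $(1+1/B)^{-1}$ and $1+4\lambda/B$. Hence its logarithm is at most $4\lambda/B$ in absolute value.

Next, fix $\alpha$ and $h$. The logarithm of $t\mapsto e^{\lambda U(t,h)}/c_\alpha(t)$ is $2\lambda$-Lipschitz in each coordinate. Exchanging the $m$ factors one at a time therefore gives
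$$\big\|\log G_A(\alpha)-\log G_{A^{-k}}(\alpha)\big\|_\infty\le\frac{4m\lambda}B.$$

Let $\Delta=\|\alpha_A-\alpha_{A^{-k}}\|_\infty$. The two fixed-point equations and (15) imply
$$(\lambda+\beta)\Delta\le\lambda\Delta+\frac{4m\lambda}B.$$
By (2), this means $\Delta\le4m\lambda/(\beta B)=\delta/(2\lambda)$. Using (15) once more, we conclude that $|\log q_A-\log q_{A^{-k}}|\le2\lambda\Delta\le\delta$. ∎
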